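\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,natbib}
\usepackage[hidelinks]{hyperref}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\vLP}{\nu_{\mathrm{LP}}}
\newcommand{\vIP}{\nu_{\mathrm{IP}}}
\newcommand{\C}{\mathrm{C}}
\newcommand{\HD}{\mathrm{HD}}
\newcommand{\HI}{\mathrm{HI}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\Lin}{\mathrm{L}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\title{A Comparison of Model Size and Bound Strength\\ in Rolling Stock Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

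\begin{abstract}
Passenger railways must decide which train units, coupled in which order, run each trip.
Grimm, Hoogervorst, and Bornd\"orfer proved that the Hypergraph model attains the linear programming bound of the Composition model when its nodes are copied for every composition.
With $\rho$ unit types and trains of up to $n$ units, this can take $\rho^n$ copies per trip.
We study how much of this size is needed when costs and admissibility depend on the numbers of units of each type, as their objective function does.
We construct a hypergraph model that enumerates no compositions, has the same integer optimum as the Composition model, and gives a bound that is never weaker and sometimes stronger.
Its size is polynomial in $n$ and the number $|T|$ of trips if every train has a bounded number $\kappa$ of splits, joins, and changes of the shunting end.
Without splits and joins its size is $(n|T|)^{O(\sqrt\kappa)}$, and we prove that no linear model improves the order of this exponent.
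We also show that a Hypergraph variant with $d$ nodes per event retains, in the worst case, only a fraction $O(d/\rho^n)$ of the bound.
Finally, on timetables of polynomial length, every linear model of size $\rho^{(1-\eps)n}$ loses an exponential factor.
\end{abstract}

{\small\textbf{\textit{Keywords---}} Rolling Stock Scheduling, Integer Programming, Extended Formulations}

\section{Introduction}

Rolling stock schedules are routinely computed by integer programming, and the success of this approach rests on tight linear programming (LP) bounds.
The order of the units in a train is a main obstacle to obtaining such bounds cheaply.
Only a unit at an end of the train can be uncoupled, so a model must remember something about how the train was assembled.

Two established models do this in different ways.
The Composition model of \citet{Fioole06}, developed for Netherlands Railways (NS), has a node for every ordered composition of every trip.
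The Hypergraph model of \citet{Born16}, developed for DB Fernverkehr, has nodes for single units and moves them jointly along hyperarcs.
\citet[Theorem~1]{GHB23} proved that in the NS setting the two models have the same bound, provided that each hypergraph node is also labelled with the whole composition.
They showed by examples that the small variants without this label can be weaker.
The journal version \citep{GHB25} extends the equality to a simplified DB setting.

Both sides of this equality enumerate compositions, whose number is exponential in the train length.
The theorem does not say whether a less expressive variant would suffice, how much is lost by using one, or whether a model of another kind could reach the same bound with fewer variables.

We answer these questions for $\rho$ unit types, trains of at most $n$ units, and data that depend on unit counts.
Our contributions, collected in Theorem~\ref{thm:main}, are threefold.
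First, we extend the equality to a new hypergraph model, the Interval model, which never lists a composition.
It is at least as strong as the Composition model, and it has polynomial size whenever the number $\kappa$ of splits, joins, and changes of the shunting end per train is bounded.
Second, we prove a quantitative converse to the theorem of \citet{GHB23}: a Hypergraph variant needs $\Omega(\rho^n)$ nodes at a single event to guarantee any fixed fraction of the bound.
On the instances that show this, the Interval model attains the whole bound with size $2^{O(\sqrt n\log n)}$.
Third, we bound the size of arbitrary linear models from below.
This shows that our exponent $O(\sqrt\kappa)$ for trains without splits and joins has the right order, and that on long timetables the Composition model has essentially the smallest possible size.

Section~\ref{sec:problem} describes the scheduling problem, and Section~\ref{sec:literature} sorts earlier work by the features that matter here.
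Section~\ref{sec:analytic} defines the models and proves the comparison.
Section~\ref{sec:conclusion} discusses its scope.

\section{The Rolling Stock Scheduling Problem}\label{sec:problem}

A timetable consists of trips with fixed stations and times.
Every trip must be run by a \emph{composition}, an ordered sequence of coupled train units.
Units come in a few types, and units of one type are interchangeable.

In the NS setting, the \emph{connections} between trips are part of the input.
Most connections link one trip to one follow-on trip.
There the composition may change: uncoupled units enter the depot of the station, and coupled units are taken from it.
The station layout dictates at which end of the train each of these operations takes place.
The remaining connections are \emph{splits}, where a composition is divided between two trips, and \emph{joins}, where two compositions are merged.

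The task is to choose a composition for each trip and a change for each connection so that no depot runs out of units and the total cost is least.
The objective of \citet{GHB23} charges for mileage, seat shortage, shunting, and deviations from the desired end inventories.
Each of these terms is determined by how many units of each type are present or moved.
The order of the units matters only because it decides which changes are possible later.

\section{Feature-Driven Comparison with Earlier Work}\label{sec:literature}

\subsection{Order of the Train Units}
Some models, such as that of \citet{Cacchiani10}, record only the numbers of units on a trip.
\citet{Alfieri06}, \citet{Fioole06}, and \citet{Peeters08} record the order by listing compositions and the transitions between them.
\citet{Born16} label nodes with positions.
More recently, \citet{Luo25} gave an integer program that assigns positions to identified units and thereby guarantees that its integer solutions are free of blockages.

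\subsection{Strength of the Bounds}
\citet{Haahr16} compare two exact methods numerically.
The closest analytic results are the equalities of \citet{GHB23,GHB25}.
Convexifying the schedules of each train separately is the idea of the Dantzig--Wolfe approach of \citet{Peeters08}.
The Interval model computes a bound of this kind without listing schedules or compositions.

\subsection{Small Formulations}
Dynamic programs yield integral hyperflow formulations \citep{Martin90}, and context-free grammars have been used in this way for shift scheduling \citep{Cote11}.
The Interval model applies this principle to a multiple context-free grammar \citep{Seki91}.
The idea that runs of stack machines with few phases decompose into pieces with few intervals comes from verification \citep{Madhusudan11,Cyriac12,Aiswarya25}.
We combine it with the planar drawings of double-ended queues of \citet{Auer11}.

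\subsection{Lower Bounds on the Size}
\citet{Yannakakis91} related the size of linear formulations to nonnegative factorizations.
\citet{Chan16} and \citet{KMR17} turned Sherali--Adams lower bounds into bounds for all LP relaxations of constraint satisfaction problems; see \citet{KL26} for semidefinite relaxations.
\citet{Aboulker19} obtained bounds that are exponential in the treewidth for correlation polytopes of minor-closed classes.
We need the exact base of the exponential, and therefore prove the required tools in full.
Lemma~\ref{lem:system} combines the linear systems of \citet{Beck13} with the pseudo-expectations of \citet{Grigoriev01} and \citet{Schoenebeck08}.
Lemma~\ref{lem:lift} adapts the argument of \citet{KMR17}, with ideas from \citet{GLMWZ16} and \citet{GPW17}.
A lifting without loss in the exponent was obtained for a proof system by \citet{Efremenko25}.

\subsection{Discussion}
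We know of no earlier rolling stock model that provably attains the Composition bound without enumerating compositions or schedules, and of no lower bound on the size that this requires.

\section{Analytic Model Comparison}\label{sec:analytic}

Table~\ref{tab:symbols} lists the main symbols.
The number $\rho\ge2$ of types is fixed throughout, hidden constants may depend on it, and $n\ge2$.

\begin{table}[ht]
\centering\small
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$T$; $n$; $\{0,\dots,\rho-1\}$ & trips; maximum composition length; unit types\\
$p$; $m$; $z$ & composition; count vector; profile vector\\
$\kappa$ & one plus the largest number of end changes, splits, and joins of a train\\
$\C$; $\HD$; $\HI$ & Composition model; full Hypergraph model with depots; Interval model\\
$\M$; $\Lin$ & a Hypergraph variant; a linear model\\
$\vLP$; $\vIP$ & optimal value of the LP relaxation; of the integer program\\
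$F(n,\tau)$ & first-in-first-out train with $\tau$ trips\\
\bottomrule
\end{tabular}
\caption{Notation.}\label{tab:symbols}
\end{table}

\subsection{Flows in Acyclic Hypergraphs}

Consider an acyclic directed hypergraph with a root, in which each hyperarc has one tail and a possibly empty set of heads.
Let $\delta^+(v)$ and $\delta^-(v)$ be the sets of hyperarcs that have $v$ as the tail and as a head, respectively.
A \emph{hyperflow} is a vector $x\ge0$ for which $x(\delta^+(v))-x(\delta^-(v))$ is $1$ at the root and $0$ elsewhere.
A \emph{derivation} selects a hyperarc leaving the root and continues recursively from each of its heads.
Counting how often each hyperarc is selected gives an integral hyperflow.

\begin{lemma}[\citealp{Martin90}]\label{lem:flow}
Every hyperflow is a convex combination of derivations.
\end{lemma}
\begin{proof}
Generate a derivation at random, selecting $h\in\delta^+(v)$ with probability $x_h/x(\delta^+(v))$ whenever $v$ is visited.
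By flow conservation, every visited node has positive outflow.
Induction along a topological order shows that $v$ is visited $x(\delta^+(v))$ times in expectation.
Hence $h$ is selected $x_h$ times in expectation.
\end{proof}

\subsection{The Count-Based NS Setting: Basic Assumptions}

A composition is a word of $1$ to $n$ types.
Its left and right ends are attached to the train and do not depend on the driving direction.
Its \emph{count vector} lists the number of units of each type.
Each trip has at most one connection at its departure and at most one at its arrival.
Where it has none, its units come from or go to the depot.
As in \citet{GHB23}, all costs are placed on trips and composition changes.
We call such an NS setting \emph{count-based} if the following holds.
\begin{itemize}
\item[i)] Each 1-to-1 connection prescribes an uncoupling end and a coupling end.
A change removes a segment at the former, leaving at least one unit, and then adds a segment at the latter.
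Either segment may be empty.
The \emph{profile} of the change consists of the count vectors before, between, and after these two operations.
\item[ii)] A split cuts a composition into two nonempty parts, each of which continues on a prescribed trip in a prescribed orientation.
A join is the reverse operation.
The profile consists of the count vectors of the two parts.
\item[iii)] The profile of a composition on a trip is its count vector.
On each trip and each connection, admissibility and cost depend only on the profile.
\end{itemize}
Some assumption like iii) is needed for a small model to exist.
If each word can have its own cost, the space of objective functions already has dimension at least $\rho^n$.

A \emph{train} is a connected component of the incidence graph of trips and connections.
It is \emph{acyclic} if this component is a tree, and \emph{simple} if it has no split or join.
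A \emph{leg} is a maximal sequence of trips linked by 1-to-1 connections.
List the prescribed ends along a leg in time order, two per connection.
Two consecutive entries that differ form an \emph{end change}.
We let $\kappa$ be one plus the largest total number of end changes, splits, and joins in a train.

A \emph{schedule} of a train $K$ is a consistent choice of admissible compositions and changes, with the depots ignored.
Its \emph{profile vector} is the $0/1$ vector that indicates the profile chosen on each trip and connection.
Let $Z_K$ be the set of these vectors, and let $z$ denote the concatenated profile vector of all trains.
Profiles determine all movements into and out of depots.
Thus the cost is a linear function $c^Tz$, and the \emph{depot constraints}, which keep every inventory nonnegative at all times, are $O(|T|)$ linear inequalities in $z$.
End inventories and their deviation costs can be included in the same way in all models below.

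\subsection{Modelling Rotations by Compositions}

The \emph{Composition model} $\C$ has a binary variable $x_h$ for each admissible composition of a trip and for each admissible change.
The variables of each trip sum to one, and so do those of each connection.
Summing variables with equal profiles gives $z$, which must satisfy the depot constraints.
Finally, let $e$ be a departure or arrival event that has a connection.
Write $x^-_{e,p}$ and $x^+_{e,p}$ for the total value of the variables that deliver composition $p$ to $e$ and that take it away from $e$.
The model requires
\begin{equation}\label{eq:cons}
x^-_{e,p}=x^+_{e,p}\qquad\text{for all $e$ and $p$.}
\end{equation}

A \emph{Hypergraph variant} $\M$ has $d_e$ nodes at event $e$ and assigns a vector $a_e(p)\in\mathbb R^{d_e}$ to each composition $p$.
Typically $a_e(p)$ indicates the nodes that the units of $p$ occupy.
The variant replaces \eqref{eq:cons} by flow conservation at these nodes,
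\begin{equation}\label{eq:variant}
\sum_p a_e(p)\,\bigl(x^-_{e,p}-x^+_{e,p}\bigr)=0\qquad\text{for all $e$.}
\end{equation}
Labelling nodes by composition, type, and position gives back \eqref{eq:cons}.
This is the labelling of the full Hypergraph model $\HD$, and \citet[Theorem~1\,e)]{GHB23} prove that $\vLP(\HD)=\vLP(\C)$ and $\vIP(\HD)=\vIP(\C)$.
Labelling by type and position alone gives $d_e\le\rho n$.
Their small model $\mathrm{hD}$ uses these labels and also detaches the depot movements from the changes.
For costs on trips, its bound is therefore at most that of this variant.

The most general class that we consider is that of \emph{linear models}.
For a fixed timetable with fixed rules, a linear model $\Lin$ consists of a polyhedron $Q$, a point of $Q$ for each feasible solution, and an affine function $w_c$ for each cost vector $c$.
At the point of a solution, $w_c$ must equal the cost of that solution.
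The bound is $\vLP(\Lin)=\inf_Q w_c$.
The \emph{size} is the number of inequalities describing $Q$, sign constraints included.
The polyhedron and the points may not depend on $c$.
The LP relaxations of all models in this paper are linear models.

\subsection{Modelling Rotations by Intervals}\label{sec:interval}

The Interval model treats each train separately.
It starts from a graph that forgets the order of the units, and restores the order by pairing each coupling with the uncoupling of the same unit.

\paragraph{The state graph.}
We process the legs of the train one after another.
Each leg starts empty and has a \emph{building stage}, in which its first composition is pushed unit by unit at the right end.
Then come the stages for its trips and for the uncoupling and coupling parts of its connections.
In a final \emph{dismantling stage}, all units are popped at the right end.
Units occupy consecutive integer \emph{positions} and never move.
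The first unit of a leg gets position $1$, and each later push uses the free position next to the prescribed end.

A \emph{state} records the stage, the profile selected for it, the current count vector, and the position of the left end.
It does not record the word.
There are three kinds of arcs.
\begin{itemize}
\item A \emph{push} or \emph{pop} arc adds or removes one unit of a stated type at the prescribed end.
It is available if it brings the count vector closer to the target that the profile sets for the stage.
\item A \emph{neutral} arc leads to the next stage once the target is reached.
On entering a trip or a connection, it selects an admissible profile that agrees with the count vector.
A building stage at a depot selects its target freely.
\item A building or dismantling stage at a split or join $c$ selects an admissible profile $g$ of $c$.
Each of its pushes or pops is followed, through an auxiliary state, by a \emph{tag} arc with label $(c,g,i,r)$.
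Here $r$ is the stated type and $i$ is the place of the unit in the undivided composition.
The state determines $i$.
\end{itemize}
This graph is acyclic and has one source and one sink.
Positions are $O(n|T|)$ in absolute value, so the number of states is $N=(n|T|)^{O(1)}$.
Number the states topologically, with the source first and the sink last.
The neutral arcs of a source--sink path define a profile vector, where the profile of a split or join is read on the undivided leg.

A push and a pop are \emph{compatible} if they lie on the same leg, have the same position and type, and the push comes first in the numbering.
Two tag arcs are compatible if they have the same label and exactly one of them lies on the undivided leg.

\begin{lemma}\label{lem:pair}
Every schedule is described by a source--sink path.
A source--sink path describes a schedule if and only if its non-neutral arcs can be partitioned into compatible pairs.
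\end{lemma}
\begin{proof}
The first claim holds by construction.
On each leg of a path, the pushes and pops at a given position alternate, starting with a push and ending with a pop.
If every push is paired with a later pop, then the last push is paired with the last pop, and by induction each push is paired with the next pop.
So the pushes and pops can be paired exactly if each pop states the type of the unit that it actually removes.

Both parts of a split or join are nonempty and hence carry tags.
So the tags can be paired exactly if the three legs select the same profile and the undivided composition agrees with its two parts in every place.
These two conditions say that the path describes a schedule.
\end{proof}

\paragraph{The hypergraph.}
An arc from state $s$ to state $s'$ \emph{covers} the interval $\{s,\dots,s'-1\}$.
A set of arcs is a source--sink path exactly if its intervals partition $\{1,\dots,N-1\}$.
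An \emph{atom} is a neutral arc, or a compatible pair whose two intervals are disjoint.

Fix a \emph{width} $W\ge2$.
The nodes of the hypergraph are the nonempty subsets of $\{1,\dots,N-1\}$ that are unions of at most $W$ intervals, and the root is the whole set.
If a node $I$ is the disjoint union of nodes $I'$ and $I''$, there is a hyperarc with tail $I$ and heads $I',I''$.
For each atom there is a hyperarc without heads, whose tail is the set that the atom covers.
The hypergraph is acyclic and has $N^{O(W)}$ nodes and hyperarcs.

The \emph{Interval model} $\HI$ asks for an integral hyperflow in the hypergraph of each train.
The vector $z$ is obtained by summing the flow on the neutral atoms that select each profile.
The model minimizes $c^Tz$ subject to the depot constraints.

The atoms of a derivation partition the root, so by Lemma~\ref{lem:pair} they describe a schedule.
The next lemma gives the converse and fixes the width that we use.

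\begin{lemma}\label{lem:width}
For a suitable $W=O(\kappa^2)$, every schedule of a train arises from a derivation.
For a simple train, $W=O(\sqrt\kappa)$ suffices.
\end{lemma}
\begin{proof}
Fix a schedule, its path, and the atoms of that path.
Call a set of atoms \emph{$W$-buildable} if it can be assembled from single atoms by disjoint unions of two sets, such that every set formed consists of at most $W$ subpaths.
We must show that the whole path is $W$-buildable.
Let $\sigma<\kappa$ be the number of splits and joins.
The train is connected, so it has at most $2\sigma+1$ legs.

\emph{Phases and gaps.}
Divide each leg into \emph{phases}: the building stage, the dismantling stage, and the maximal stretches between them in which only one end is used.
There are $O(\kappa)$ phases.
Call a push and its pop \emph{short} if they lie in the same phase, and \emph{long} otherwise.
During a phase the train behaves as a stack.
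Hence short pairs are properly nested, no long operation lies between a short push and its pop, and the long pops of a phase precede its long pushes.
Tag arcs follow only long operations.

Deleting the long operations and the tags therefore leaves subpaths, called \emph{gaps}, that consist of neutral arcs and complete, properly nested pairs.
Every gap is $2$-buildable: working from the inside out, unite each pair with the subpath it encloses, and concatenate neighbouring subpaths from left to right.
The \emph{slot} of a long operation consists of this operation, its tag if it has one, and the following gap.
The gap at the start of the path is added to the first slot.
The slots are subpaths that partition the path.

\emph{Rides.}
Follow a unit that leaves a depot by a long push, through any splits and joins, until it returns to a depot.
We call this a \emph{ride}.
A ride visits each leg at most once and has two slots on each leg that it visits.
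The rides partition the slots.
The slots of one ride form a union of $O(\sigma+1)$ atoms and gaps, so this union is $O(\sigma+1)$-buildable.

\emph{Bundles.}
The units whose rides begin in a given phase form a contiguous segment of the composition at the end of that phase.
No unit is ever inserted into such a segment.
A segment can be divided only by a split, or by the long pops of a later phase, which remove an end piece of the composition present at the start of that phase.
Each split and each phase makes at most one cut.
Applying all these cuts to the $O(\kappa)$ segments gives $k=O(\kappa)$ contiguous \emph{bundles}.

The rides of a bundle visit the same legs.
On each of these legs, their pushes occupy consecutive slots, in the order of the bundle or in the reverse order, and so do their pops.
If we add the rides of a bundle in this order, every union formed has at most $4\sigma+2$ subpaths.
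Thus each bundle is $O(\sigma+1)$-buildable.
Adding the bundles in any order gives $W=O(k(\sigma+1))=O(\kappa^2)$.

\emph{Simple trains.}
Let $\sigma=0$.
Each bundle then consists of one subpath of push slots and one of pop slots.
Form a multigraph on the bundles, with an edge for every two of these $2k$ subpaths that follow each other on the path.
Its degrees are at most four.

This multigraph is planar.
To see this, mark the $2k$ subpaths in time order on a line along a cylinder.
Cutting the cylinder at this line gives a strip, whose two borders stand for the two ends of the train.
Draw each bundle as a curve in the strip from its push mark to its pop mark, keeping at all times the left-to-right order of the bundles in the train.
Bundles enter and leave at the ends and never pass each other, so the curves do not cross.
Contracting them gives the multigraph.

By \citet{Lipton79}, the vertices of a planar graph of order $k$ can be partitioned into sets $V_1,V_2,V_3$ with $|V_1|,|V_2|\le2k/3$, $|V_3|\le2\sqrt{2k}$, and no edge between $V_1$ and $V_2$.
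Order $V_1$ and then $V_2$ recursively, and put $V_3$ last.
The number of edges leaving any initial segment of this order is at most $\sum_{j\ge0}8\sqrt{2(2/3)^jk}=O(\sqrt k)$.
Each endpoint of a maximal subpath in the union of the corresponding bundles is the source, the sink, or belongs to such an edge.
Adding the bundles in this order therefore gives $W=O(\sqrt\kappa)$.
\end{proof}

\subsection{Model Comparison}

All our lower bounds use one family of instances.
The \emph{first-in-first-out train} $F(n,\tau)$ is a simple train with trips $0,\dots,\tau-1$, on which all compositions of at most $n$ units are admissible.
At each connection, units may be uncoupled at the left end or coupled at the right end, but not both.
Every depot starts with $n\tau$ units of each type, so the depot constraints are redundant.
Here $\kappa\le2\tau$, and $\C$ has size $O(\tau n\rho^n)$.
By \emph{binary costs} we mean a cost of $0$ or $1$ for each pair of a trip and a count vector, with no cost on changes.

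\begin{theorem}\label{thm:main}
\begin{itemize}
\item[a)] In every count-based NS setting,
\[
\vIP(\HI)=\vIP(\C)=\vIP(\HD),\qquad \vLP(\HI)\ge\vLP(\C)=\vLP(\HD).
\]
The inequality is an equality if all trains are acyclic, and it can be strict otherwise.
The model $\HI$ has $(n|T|)^{O(\kappa^2)}$ variables and constraints, and $(n|T|)^{O(\sqrt\kappa)}$ if all trains are simple.
\item[b)] Let $\tau\ge4n+1$, and let $\M$ be a Hypergraph variant for $F(n,\tau)$ with $d$ nodes at the departure of trip $2n$.
There are binary costs for which
\[
\vLP(\C)=1\qquad\text{and}\qquad\vLP(\M)\le4(d+1)\rho^{3-n}.
\]
\item[c)] There are constants $\tau_0$ and $\alpha,\beta\in(0,1)$ with the following property.
If $\tau_0\le\tau\le n^\alpha$ and $\Lin$ is a linear model for $F(n,\tau)$ of size at most $n^{\beta\sqrt\tau}$, then there are binary costs for which $\vLP(\C)\ge1$ and $\vLP(\Lin)<\tau^{-\beta\sqrt\tau}$.
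\item[d)] For every $\eps>0$ there are constants $\alpha',\beta'>0$ with the following property.
If $n$ is large enough, $\tau\ge n^{\alpha'}$, and $\Lin$ is a linear model for $F(n,\tau)$ of size at most $\rho^{(1-\eps)n}$, then there are binary costs for which $\vLP(\C)\ge1$ and $\vLP(\Lin)<2^{-\beta'n}$.
\end{itemize}
\end{theorem}

We prove a) and b) here, and c) and d) in Section~\ref{sec:lower}.

\begin{proof}[Proof of a)]
The equalities between $\C$ and $\HD$ are those of \citet{GHB23}.
Costs and depot constraints depend only on $z$.
It therefore suffices to compare, for each train $K$, the profile vectors that $\HI$ and $\C$ produce when the depot constraints are dropped.

By Lemmas~\ref{lem:flow}--\ref{lem:width}, the hyperflows of $\HI$ produce exactly $\conv Z_K$.
The integral ones produce exactly $Z_K$, because an integral point in the convex hull of $0/1$ vectors is one of these vectors.
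The integral solutions of $\C$ also produce $Z_K$, so its fractional solutions produce a superset of $\conv Z_K$.
This proves the displayed relations.

Let $K$ be acyclic and let $x$ be a fractional solution of $\C$.
Root the tree at a trip and draw its composition from the distribution $x$.
Moving away from the root, draw the change at each connection from $x$, conditioned on the composition already drawn for one of its trips.
This change determines the compositions of its other trips.
By \eqref{eq:cons}, every composition and every change is drawn with the probability that $x$ gives it.
The profile vector of $x$ thus lies in $\conv Z_K$, and the bounds are equal.

For strictness, let a trip with two units be split into two branches that are joined again for a last trip.
Each branch has two single-unit trips and allows no shunting, and the depots are ample.
Charge $1$ if the first trip has units of different types, and $1$ if the last trip has units of equal type.
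Every schedule costs $1$, so $\vLP(\HI)=1$.
In $\C$, give weight $1/2$ to each of $00$ and $11$ on the first trip, to each of $0$ and $1$ on the branches, and to each of $01$ and $10$ on the last trip.
This solution costs $0$.

The size bounds follow from Lemma~\ref{lem:width} and $N=(n|T|)^{O(1)}$.
\end{proof}

By a), $\vLP(\C)=\vIP(\C)$ on $F(n,\tau)$, since its depot constraints are redundant.
In the remaining proofs, to \emph{forbid} a count vector on a trip means to give it cost $1$.
A schedule is \emph{regular} if it uses no forbidden count vector, so every other schedule costs at least $1$.
Suppose that we permit only the lengths $n'$, $n'-\ell$, $n'$ on three consecutive trips.
A regular schedule must then uncouple its $\ell$ leftmost units and couple $\ell$ new ones at the right.
We call this a \emph{step}.
Trips after the end of a construction have cost $0$, and the schedules that we exhibit keep their composition there.

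\begin{proof}[Proof of b)]
View the types as elements of $\Z_\rho$.
The \emph{checksum} of a word is the sum of its letters, which is a function of its count vector.
Let $Y\subseteq\Z_\rho^n$ be the set of the $\rho^{n-1}$ words with checksum $0$.
For functions on $Y$, we take averages $\E$, inner products, and norms with respect to the uniform distribution.
Let $e$ be the departure of trip $2n$.
Let $U$ be the real span of the constant function and the $d$ coordinates of $p\mapsto a_e(p)$, and put $\theta^2=(d+1)/|Y|$.

\emph{A function that the nodes hardly detect.}
Using the sequences of \citet{Chu72}, define
\[
\psi(p)=\prod_{j=1}^n\exp\bigl(\mathrm i\pi\,p_j(p_j+\rho)/\rho\bigr),\qquad p\in\Z_\rho^n.
\]
Each factor has period $\rho$ in $p_j$, so $\psi$ is well defined.
It depends only on the count vector, its values are $2\rho$-th roots of unity, and
$\psi(p+s)=\psi(p)\psi(s)\exp(2\pi\mathrm i\,p\cdot s/\rho)$.
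For uniform $s\in\Z_\rho^n$, the mean of $\psi(p+s)\overline{\psi(p'+s)}$ is therefore $1$ if $p=p'$ and $0$ otherwise.
Hence $\E_s\,|\E_{p\in Y}\,u(p)\psi(p+s)|^2=1/|Y|$ for every $u$ of norm one.
Summing over an orthonormal basis of $U$ and averaging, we find an $s$ for which the orthogonal projection $h_U$ onto $U$ of
\[
h(p)=\operatorname{Im}\bigl(\exp(\mathrm i\pi/(2\rho))\,\psi(p+s)\bigr)
\]
satisfies $\|h_U\|_2\le\theta$.
Also $|h|\ge\sin(\pi/(2\rho))\ge1/\rho$ everywhere.

\emph{The costs.}
On trips $0,\dots,4n$, enforce $2n$ steps with $n'=n$ and $\ell=1$.
For $0\le j\le n$, permit only the checksum $s_{j+1}+\dots+s_n$ on trip $2j$, and only the checksum $s_1+\dots+s_j$ on trip $2n+2j$.
Then step $j$ subtracts $s_j$ from the type of the unit it replaces, and step $n+j$ adds $s_j$.
So, up to trip $4n$, the regular schedules are the schedules $S_p$, $p\in Y$, that use $p+s$ on trip $0$, $p$ on trip $2n$, and $p+s$ on trip $4n$.
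Charge $1$ on trip $0$ if $h(p)>0$, and $1$ on trip $4n$ if $h(p)<0$.
Both conditions depend only on the count vector of the trip in question.
Every $S_p$ costs exactly $1$, so $\vLP(\C)=1$.

\emph{A cheap solution of $\M$.}
If $\theta>1/(2\rho)$, then $\vLP(\M)\le1<4\rho^2\theta^2$, which is the claim.
Otherwise, let $g=h-h_U$.
It has mean zero, and $\E|g|\ge1/\rho-\theta\ge1/(2\rho)$.
Let $\mu$ and $\mu'$ be the distributions on $Y$ that are proportional to the negative and the positive part of $g$.
Both parts have mean $\E|g|/2$, and $g$ is orthogonal to $U$, so $\sum_p a_e(p)(\mu(p)-\mu'(p))=0$.
Mixing the schedules $S_p$ with weights $\mu$ before $e$ and with weights $\mu'$ after $e$ therefore satisfies \eqref{eq:variant}.

This solution pays only for words at which $g$ and $h$ have opposite signs.
At such a word, $|g|=|h_U|-|h|\le|h_U|-1/\rho\le\rho h_U^2/4$.
Its cost is thus
\[
\frac{\E\bigl[\,|g|\,\mathbf 1_{gh<0}\bigr]}{\E|g|/2}\le\frac{\rho\theta^2/4}{1/(4\rho)}=\rho^2\theta^2=(d+1)\rho^{3-n}.\qedhere
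\]
\end{proof}

For the small model, b) gives $\vLP(\mathrm{hD})\le4(\rho n+1)\rho^{3-n}\,\vLP(\C)$ for suitable costs.
The loss that \citet{GHB23} observed can thus be exponential.
Combining the four parts of the theorem gives the following.

\begin{corollary}\label{cor:size}
On $F(n,4n+1)$, the Interval model attains the Composition bound with size $2^{O(\sqrt n\log n)}$, whereas every Hypergraph variant that guarantees a fixed positive fraction of this bound has $\Omega(\rho^n)$ nodes.
The least size of a linear model that attains the Composition bound on $F(n,\tau)$ for all costs is $n^{\Theta(\sqrt\tau)}$ if $\tau_0\le\tau\le n^\alpha$.
It lies between $\rho^{(1-\eps)n}$ and $O(\tau n\rho^n)$ if $\tau\ge n^{\alpha'}$ and $n$ is large.
\end{corollary}

The Interval model escapes b) because its nodes link events at different times, while the nodes of a variant belong to a single event.

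\subsection{The First-In-First-Out Train: Size of Linear Models}\label{sec:lower}

We first construct an unsolvable system of equations that looks solvable on any $(1-\eps)$-fraction of its unknowns.
We turn it into a matrix without small nonnegative factorizations, and then let the train evaluate that matrix.
We write $|a|$ for the number of nonzero entries of a vector $a$.
For a field $\F$ of prime order $\phi$, put $\omega=\exp(2\pi\mathrm i/\phi)$ and $\chi_a(v)=\omega^{a\cdot v}$.

\begin{lemma}\label{lem:system}
Let $0<\eps\le1/4$.
There are a prime $\phi$ and an integer $w$ such that the following exist for all large $k$.
First, there is an unsolvable system of $2k$ linear equations in $v\in\F^k$, in which equation $i$ involves only a set $J_i$ of at most $w$ unknowns.
Second, there is a linear functional $\pE$ on the functions on $\F^k$, real on real functions, such that
\begin{itemize}
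\item[i)] if $|J|\le(1-\eps)k$, then $\pE$ acts on the functions of $v_J$ as the expectation under a probability distribution;
\item[ii)] $\pE$ vanishes on the indicator function of the violation of each equation;
\item[iii)] $|\pE g|\le\phi^k\,\E|g|$ for all $g$, where $\E$ is the uniform average.
\end{itemize}
\end{lemma}
\begin{proof}
Form each $J_i$ by $w$ independent uniform draws from $[k]$.
A given set of at least $\eps k/8$ equations misses a given set of at least $\eps k/2$ unknowns with probability at most $(1-\eps/2)^{w\eps k/8}$.
There are at most $2^{3k}$ such pairs of sets.
For large $w$ we can therefore fix the $J_i$ so that any $\eps k/8$ or more of them cover all but fewer than $\eps k/2$ unknowns.

Let $A\in\F^{2k\times k}$ have independent uniform entries $A_{ij}$ for $j\in J_i$, and zeros elsewhere.
Fix $\lambda\in\F^{2k}$ with $\eps k/8\le|\lambda|\le\eps k/4$.
The coordinates of $A^T\lambda$ covered by the sets $J_i$, $i\in\supp\lambda$, are independent and uniform.
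At least $\eps k/2$ of them vanish with probability at most $2^k\phi^{-\eps k/2}$.
There are at most $2^{2k}\phi^{\eps k/4}$ such vectors $\lambda$.
For $\phi>2^{12/\eps}$ we can thus fix $A$ so that
\begin{equation}\label{eq:expand}
\eps k/8\le|\lambda|\le\eps k/4\quad\Longrightarrow\quad|A^T\lambda|>(1-\eps)k.
\end{equation}

For $|J|\le(1-\eps)k$, let $\Lambda_J=\{\lambda:|\lambda|<\eps k/8,\ \supp A^T\lambda\subseteq J\}$.
By \eqref{eq:expand}, this set is closed under addition, so it is a subspace.
A subspace of dimension $j$ contains a vector with at least $j$ nonzero entries.
Hence $\dim\Lambda_\emptyset<\eps k/8<k\le\dim\ker A^T$.
Choose $b$ orthogonal to $\Lambda_\emptyset$ but not to $\ker A^T$.
Then $Av=b$ is unsolvable.

Put $\pE\chi_a=\omega^{\lambda\cdot b}$ if $|a|\le(1-\eps)k$ and $a=A^T\lambda$ for some $\lambda\in\Lambda_{\supp a}$, and $\pE\chi_a=0$ otherwise.
Two choices of $\lambda$ differ by an element of $\Lambda_\emptyset$, so this is well defined.
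The values at $a$ and $-a$ are conjugate, so $\pE$ is real on real functions.
Since $b$ is orthogonal to $\Lambda_\emptyset$, the equations $(A^T\lambda)\cdot v=\lambda\cdot b$, $\lambda\in\Lambda_J$, have a common solution.
On characters supported in $J$, the functional $\pE$ agrees with the uniform average over these solutions.
This gives i).
For large $k$ the $i$-th unit vector lies in $\Lambda_{J_i}$, which gives ii).
Finally, $g$ has $\phi^k$ Fourier coefficients, each of modulus at most $\E|g|$, which gives iii).
\end{proof}

Let $q$ be a multiple of $\phi$ and identify $[q]$ with $\F\times[q/\phi]$.
Write $\xi_j=(\xi_j',\xi_j'')$ for the entries of $\xi\in[q]^k$.
For a tuple $y$ of maps $y_j\colon[q/\phi]\to\F$, $j\in[k]$, define $v_y(\xi)\in\F^k$ by $v_y(\xi)_j=\xi_j'+y_j(\xi_j'')$.
Let $f_y(\xi)$ be the number of equations that $v_y(\xi)$ violates.
Then $1\le f_y(\xi)\le2k$, and the status of equation $i$ depends only on $y$ and $\xi_{J_i}$.
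Put $\delta=k^{-\eps k/2}$.

\begin{lemma}\label{lem:lift}
Let $k$ be large enough in terms of $\eps$.
If $f_y(\xi)-\delta=\sum_{l=1}^r\lambda_l(y)u_l(\xi)$ for all $y$ and $\xi$, with nonnegative functions $\lambda_l$ and $u_l$, then
\[
r\ge\Bigl(\frac{q}{k^5\log_2q}\Bigr)^{(1-2\eps)k}.
\]
\end{lemma}
\begin{proof}
Put $D=k^4\log_2q$ and $k'=(1-2\eps)k$.
We may assume $q>D$ and $r\le q^k$.
Discard zero functions and scale so that $\max u_l=1$.
Then $\lambda_l(y)\le2k$ for all $l$ and $y$.

\emph{Decomposition.}
Start with $u=u_l$ and repeat the following while $\E u>(D/q)^{k'}$.
Let $\mu_0$ be the distribution proportional to $u$.
Choose an inclusion-maximal $J\subseteq[k]$ for which some $\zeta$ satisfies $\mu_0(\xi_J=\zeta)\ge D^{-|J|}$; the empty set always qualifies.
Remove the restriction of $u$ to $\{\xi_J=\zeta\}$ and call it a \emph{piece}.
Since $u\le1$, we have $D^{-|J|}\le q^{-|J|}/\E u$, and hence $|J|<k'$.
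By maximality, the distribution $\mu$ proportional to the piece gives each value of $\xi_I$ probability at most $D^{-|I|}$ whenever $I\cap J=\emptyset$.
In the end, $u_l$ is a sum of at most $q^k$ pieces and a nonnegative remainder of mean at most $(D/q)^{k'}$.

\emph{Choice of $y$.}
Fix a piece with its $\mu$ and $J$, and a nonzero $a\in\F^k$ whose support $I$ is disjoint from $J$.
Then
\[
\hat\mu_y(a):=\E_{\xi\sim\mu}\,\chi_a(v_y(\xi))=\sum_{\zeta\in[q/\phi]^I}c_\zeta\prod_{j\in I}\omega^{a_jy_j(\zeta_j)},
\]
where the $c_\zeta$ do not depend on $y$ and satisfy $|c_\zeta|\le\mu(\xi''_I=\zeta)\le(\phi/D)^{|I|}$.
Thus $\sum|c_\zeta|^2\le(\phi/D)^{|I|}$.

For uniformly random $y$, the variables $\omega^{a_jy_j(\cdot)}$ are independent and have mean zero and modulus one.
For any such variables $X_l$ and any $\theta\ge2$, symmetrization and Khintchine's inequality give $\|\sum c_lX_l\|_\theta\le2\sqrt\theta\,(\sum|c_l|^2)^{1/2}$.
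If the $P_l$ are random and independent of the $X_l$, conditioning and Minkowski's inequality then give $\|\sum P_lX_l\|_\theta\le2\sqrt\theta\,(\sum\|P_l\|_\theta^2)^{1/2}$.
We apply this once for each $j\in I$, with $\theta=4k\log_2q$.
With $\gamma=1/(2\phi k)$ and $k\ge256\phi^3$, the result is
\[
\|\hat\mu_y(a)\|_\theta\le(4\theta\phi/D)^{|a|/2}=(16\phi/k^3)^{|a|/2}\le(\gamma/2)^{|a|}.
\]
By Markov's inequality, $|\hat\mu_y(a)|>\gamma^{|a|}$ has probability at most $2^{-\theta}=q^{-4k}$.
There are at most $rq^k\phi^k\le q^{3k}$ pairs of a piece and a vector $a$.
So we can fix a $y$ with $|\hat\mu_y(a)|\le\gamma^{|a|}$ for all of them.

\emph{Evaluation.}
For uniform $\xi$, the vector $v_y(\xi)$ is uniform on $\F^k$.
For a function $u$ on $[q]^k$, let $\Phi(u)$ be the value of $\pE$ at the function $v\mapsto\E[u(\xi)\mid v_y(\xi)=v]$.
Lemma~\ref{lem:system} gives $\Phi(f_y-\delta)=-\delta$, and $|\Phi(u)|\le\phi^k\,\E u$ for $u\ge0$.

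Let $u$ be a piece.
Under $\mu$, the part $v_y(\xi)_J$ is constant.
Let $g$ be $\phi^{|J|}$ times the indicator that $v_J$ equals this constant, so that $\E g=1$.
Fourier expansion in the coordinates outside $J$ gives
\[
\Phi(u)=\E u\cdot\sum_{a:\ \supp a\cap J=\emptyset}\overline{\hat\mu_y(a)}\ \pE(g\chi_a).
\]
The term $a=0$ is $\pE g\ge0$.
If $0<|a|\le\eps k$, then $|J|+|a|\le(1-\eps)k$, so $|\pE(g\chi_a)|\le\pE g$ by i).
Since $\sum_{a\ne0}\gamma^{|a|}\le(1+\phi\gamma)^k-1<1$, the terms with $|a|\le\eps k$ have a nonnegative sum.
By iii), each of the at most $\phi^k$ other terms has modulus at most $\phi^kk^{-\eps k}$.
Hence $\Phi(u)\ge-\phi^{2k}k^{-\eps k}\,\E u$.

Now apply $\Phi$ to the factorization and use $\sum_l\lambda_l(y)\,\E u_l\le2k$.
The pieces and the remainders together give
\[
\delta\le2k\,\phi^{2k}k^{-\eps k}+2k\,r\,\phi^k(D/q)^{k'}.
\]
For large $k$ the first summand is at most $\delta/2$.
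Therefore
\[
r\ge\frac{\delta}{4k\phi^k}\Bigl(\frac qD\Bigr)^{k'}\ge k^{-\eps k}\Bigl(\frac qD\Bigr)^{k'}\ge\Bigl(\frac q{kD}\Bigr)^{k'}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} c) and d)]
In both cases we construct binary costs $c_y$ and schedules $S_\xi$, the latter independent of $y$, such that
\begin{equation}\label{eq:goal}
\text{under $c_y$, every schedule costs at least $1$, and $S_\xi$ costs exactly $f_y(\xi)$.}
\end{equation}
Then $\vLP(\C)\ge1$ for each $c_y$.
Suppose that a linear model of size $s$ has $\vLP(\Lin)\ge\delta$ for all $y$.
By the affine Farkas lemma, $w_{c_y}-\delta$ is, on $Q$, a nonnegative combination of the constant $1$ and the $s$ slacks.
Evaluating this at the points of the schedules $S_\xi$ gives a factorization as in Lemma~\ref{lem:lift}, with $r=s+1$.
So if $s+1$ is below the bound of that lemma, some $c_y$ has $\vLP(\Lin)<\delta$.

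\emph{Cells and passes.}
We divide a composition of length $n'\le n$ into \emph{data cells} of a common length $\ell$ and one or two \emph{register cells}.
A \emph{pass} performs one step for each cell, from left to right.
Let $e_0,e_1$ be the unit vectors of types $0$ and $1$, and put $\Delta=(\ell+1)(e_1-e_0)$.
For a fixed vector $m^*$, we permit only the count vectors $m^*+u\Delta$, $u\in\Z$, on trips of length $n'$.
We call $u$ the \emph{register value}.

The count vectors of two data cells differ by at most $\ell$ in each entry, so their difference is not a nonzero multiple of $\Delta$.
This has two consequences for a regular schedule.
A step on a data cell changes neither $u$ nor the count vector $m$ of that cell.
Also, the count vector $m^*+u\Delta-m$ in the middle of the step determines both $u$ and $m$, so we can forbid any set of pairs $(u,m)$ there.
In the schedules $S_\xi$, the data cells will have a total count vector that does not depend on $\xi$.
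We take $m^*$ to be this total plus register cells filled with type $0$.

\emph{Part c).}
Let $\eps=1/4$ and $k=\lfloor\sqrt\tau/4\rfloor$, and let $q$ be the largest multiple of $\phi$ with $q^{w+2}\le n$.
For small $\alpha$ and large $\tau_0$, we have $q\ge2k+2$ and $k^5\log_2q\le\sqrt q$.
Use one register cell of length $(q+1)q^w$, followed by $2k$ data cells of length $\ell=q$.
The total length is at most $(2k+2)q^{w+1}\le n$.

There is one pass for each equation $i$.
After its register step, permit only $0\le u<q^{|J_i|}$, and read $u$ as a tuple $\zeta\in[q]^{J_i}$.
On the trip after that step, charge $1$ if $\xi_{J_i}=\zeta$ violates equation $i$ under $y$.
For $j\in J_i$, forbid the step on data cell $2j-1$ unless this cell contains exactly $\zeta_j$ units of type $1$.

The counts of the data cells never change in a regular schedule.
So the tuples of all passes agree with a single $\xi$, and the cost is $f_y(\xi)\ge1$.
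In $S_\xi$, cell $2j-1$ has $\xi_j$ units of type $1$ and $q-\xi_j$ of type $0$, and cell $2j$ has the opposite counts.
In pass $i$, the register cell is refilled with $(q+1)u$ units of type $1$ and otherwise type $0$, where $u$ encodes $\xi_{J_i}$.
This proves \eqref{eq:goal}.

The construction uses $1+4k(2k+1)\le\tau$ trips.
Lemma~\ref{lem:lift} gives $s+1\ge q^{k/4}=n^{\Omega(\sqrt\tau)}$, and $\delta=k^{-k/8}=\tau^{-\Omega(\sqrt\tau)}$.
Part c) follows for small $\beta$.

\emph{Part d).}
Let $\eps\le1/4$.
We prove the claim with $4\eps$ in place of $\eps$, which suffices.
Let $B$ be the least multiple of $\rho$ with $\rho^{\eps B}\ge n^6$, so that $B=\Theta(\log n)$, and let $k=\lfloor(n-4)/B\rfloor$.
At least $\rho^B/(B+1)^\rho$ words of length $B$ have equally many units of each type.
Let $q$ be the largest multiple of $\phi$ not exceeding the number of these words, and use $q$ of them as codes for the elements of $[q]$.
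The composition consists of a register cell of length $2$, then $k$ blocks of $B$ data cells of length $\ell=1$, and then a second register cell of length $2$.
A register step changes $u$ by at most one, and the data word of a regular schedule never changes.

For each equation $i$ there is a group of passes, one for each $\zeta\in[q]^{J_i}$.
Between passes, permit only $u\in\{0,2\}$.
Require group $i$ to start with $u=0$ and end with $u=2$ if $i$ is odd, and the reverse if $i$ is even.
In the data steps of the pass for $\zeta$, forbid $u=1$ together with any unit in a block $j\in J_i$ that deviates from the code of $\zeta_j$.
On the trip after the first register step of this pass, charge $1$ if $u=1$ and $\xi_{J_i}=\zeta$ violates equation $i$ under $y$.

In a regular schedule, each group has a pass in which $u$ moves between $0$ and $2$.
During the data steps of that pass we have $u=1$, so its tuple $\zeta$ matches the data word.
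These tuples agree with a single $\xi$, and the cost is at least $f_y(\xi)\ge1$.
In $S_\xi$, block $j$ holds the code of $\xi_j$.
Both register cells start as $00$.
In group $i$, both are switched between $00$ and $11$ in the pass for $\zeta=\xi_{J_i}$, and they are kept in all other passes.
This proves \eqref{eq:goal}.

The construction uses at most $1+4kq^w(kB+2)=n^{O(1)}$ trips.
For large $n$ we have $q/(k^5\log_2q)\ge\rho^{(1-\eps)B}$.
Lemma~\ref{lem:lift} therefore gives
\[
s+1\ge\rho^{(1-\eps)(1-2\eps)kB}>\rho^{(1-4\eps)n}+1.
\]
Finally, $k=\Theta(n/\log n)$ gives $\delta=2^{-\Omega(n)}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have studied what it takes to attain the LP bound of the Composition model.
Among Hypergraph variants, the full labelling of \citet{GHB23} cannot be economized much: in the worst case, a variant keeps a share of the bound that is at most proportional to its share of the nodes.
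Outside this class, the enumeration of compositions can be avoided.
The Interval model is at least as strong in every count-based NS setting, and its size is governed by the number of splits, joins, and changes of the shunting end.
For simple trains, the order of its exponent is optimal among all linear models.
When the shunting end changes often enough, the Composition model itself has essentially optimal size.

These statements are asymptotic, and we report no computations.
For trains of at most five units, as in the NS instances of \citet{GHB23}, we expect the Composition model to remain the practical choice.
The lower bounds concern formulations that are fixed before the costs are known, so they do not cover cost-dependent preprocessing or cutting planes.
We do not claim that the exponent $O(\kappa^2)$ for trains with splits and joins is optimal, and we have not treated flexible turnings.
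Both are natural subjects for a further comparison.

\end{document}
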